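# On the optimal horizon of tail-risk measures for heavy-tailed random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gardes constructed a risk measure which is finite for every heavy-tailed distribution and tail-equivalent to the Tail-Value-at-Risk of level $\beta$ when the tail index is at most a prescribed $\gamma_0<1$. This measure still depends on arbitrarily extreme quantiles. We determine how far that dependence can be reduced, among all monotone, translation-invariant and homogeneous risk measures. Let $x_m$ be the largest zero of the Laguerre polynomial of degree $m$, and let $\varepsilon_m=\exp(-x_m/(1-\gamma_0))$. A risk measure ignoring the quantiles above level $1-\varepsilon(1-\beta)$ can reproduce $m$-term power expansions of the Tail-Value-at-Risk, for all tail indices below $\gamma_0$, if $\varepsilon<\varepsilon_m$. It cannot if $\varepsilon>\varepsilon_m$. For $m=1$, this is the threshold for tail-equivalence itself.

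The same constant governs estimation. For sums of $m$ comonotone Pareto losses, $\gamma_0\ge1/2$ and a large expected number $k$ of exceedances, the minimax relative error of monotone estimators is $(k\varepsilon_m)^{-1/2}$, up to factors depending only on $m$. Without monotonicity, the dependence on $1/(1-\gamma_0)$ is at most polynomial.

**Keywords:** Risk measure; heavy-tailed distribution; Gaussian quadrature; minimax lower bound.

## 1 Introduction

In insurance and finance, capital is set from the upper quantiles of a loss distribution, and the highest of these quantiles are the least well known. The Tail-Value-at-Risk uses all of them. It is infinite for non-integrable losses, a difficulty shared by coherent risk measures in general (see Delbaen [6]), and it is hard to estimate when the variance is infinite. Several remedies are available. Cont *et al.* [4] remove the top quantiles, which changes the quantity being measured. El Methni and Stupfler [7] and Daouia *et al.* [5] keep the target and correct its estimators by extreme value arguments. Gardes [8] changes the risk measure, but only for the heaviest tails as far as first-order asymptotics are concerned. We study the limits of this last approach.

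**Background on risk measures** Let $\mathcal Q^{(HT)}$ be the set of continuous, strictly increasing quantile functions $Q:[0,1)\to\mathbb R$ such that, for some tail index $\gamma_Q>0$ and all $y>0$,
$$\lim_{u\to1}Q(1-y(1-u))/Q(u)=y^{-\gamma_Q}.$$
As in [8], a *risk measure* is a real-valued map $\varrho$ on quantile functions which is monotone and satisfies $\varrho(\lambda Q+c)=\lambda\varrho(Q)+c$ for $\lambda>0$ and $c\in\mathbb R$. Its domain always contains $\mathcal Q^{(HT)}$.

A reference probability measure $\mu$ on $[0,1]$ defines a distortion risk (DR) measure of level $\beta$ and a moment function,
$$\mathrm{DR}_\beta(Q):=\int Q(\beta+(1-\beta)u)\,d\mu(u),\qquad M(z):=\int(1-u)^{-z}d\mu(u).$$
The following condition is assumed throughout.

**(H)** The measure $\mu$ has no atom, and $0<\gamma_0<\gamma^*:=\sup\{z\mid M(z)<\infty\}$.

When $\mu$ is uniform, $\mathrm{DR}_\beta$ is the Tail-Value-at-Risk $\mathrm{TVaR}_\beta$, $M(z)=1/(1-z)$ and $\gamma^*=1$.

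Gardes' measure $\overline\varrho_\beta$ is the infimum of $\mathrm{DR}_\beta$ and of other DR measures of level $\beta$. Their distortion measures $\nu$ are those which satisfy
$$\int(1-u)^{-\gamma}d\nu(u)\ge M(\gamma)\quad\text{for all }\gamma\in(0,\gamma_0]\tag{1}$$
and a moment condition [8, eq. (4)] involving a parameter $\kappa\ge1$. That condition amounts to $\nu$ being supported in $[0,1-(\kappa M(\gamma_0))^{-1/\gamma_0}]$. For convex $\mu$, the main result of [8] is that, as $\beta\to1$,
$$\overline\varrho_\beta(Q)/Q(\beta)\to\Psi(\gamma_Q),\qquad\text{where }\Psi(\gamma):=M(\gamma\wedge\gamma_0)^{(\gamma\vee\gamma_0)/\gamma_0}.\tag{2}$$

**Question and contribution** The auxiliary measures $\nu$ ignore the top of the distribution, but the Tail-Value-at-Risk is kept in the infimum. Can (2) be obtained from a risk measure which ignores the top altogether? If so, how much can it ignore, and how fast can the convergence be?

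Two quantiles identify a Pareto tail, so one might expect no obstruction. Monotonicity creates one. Below any given level, a Pareto quantile function is dominated by a multiple of a lighter one, and that multiple may have the smaller Tail-Value-at-Risk. A risk measure which does not look beyond this level cannot evaluate both losses correctly.

We find the critical level for every order of accuracy and every $\mu$ satisfying (H). The lower bound holds for all risk measures. The matching construction has the limit (2) for every tail index, and we show that this limit cannot be lowered. For the Tail-Value-at-Risk of comonotone Pareto portfolios, with $\gamma_0\ge1/2$, we then prove that the large-sample precision of the best monotone estimator is determined by the expected number of observations beyond the critical level.

Our main tool is the Markov–Krein theory of quadrature (see Karlin and Studden [11]), which is closely related to approximation by exponential sums (see Braess and Hackbusch [3]). That monotonicity restricts robustness was observed for location estimators by Bassett [2]. Estimators obeying the axioms of risk measures are considered by Aichele *et al.* [1]. The single quantile level which reproduces the Tail-Value-at-Risk of a given distribution is studied by Li and Wang [12]. To our knowledge, the thresholds below, which must serve a whole range of tail indices, are new.

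The risk measure is constructed in Section 2. Section 3 contains its asymptotic properties and the lower bounds, and Section 4 deals with estimation. Numerical values are given in Section 5 and the proofs in Section 6.

## 2 A risk measure with a finite horizon

We work on a logarithmic scale. Let $\tilde\mu$ be the image of $\mu$ under $u\mapsto-\ln(1-u)$, and let
$$q_\beta(t):=Q(1-(1-\beta)e^{-t}),\qquad t\ge\ln(1-\beta).$$
Then $\mathrm{DR}_\beta(Q)=\int q_\beta\,d\tilde\mu$.

Let $T\in[0,\infty]$ and $L\in[0,\infty)$. A family $(\varrho_\beta)$ of risk measures, defined for $\beta$ close to 1, has *window* $[-T,L]$ if $\varrho_\beta(Q)$ depends only on the values of $q_\beta(t)$ for $-T\le t\le L$. We call $L$ the *horizon*: the quantiles above level $1-e^{-L}(1-\beta)$ are ignored. When $T=\infty$, all lower quantiles may be used. When $T=0$, only quantiles of level at least $\beta$ are used, as for $\overline\varrho_\beta$ and the tail risk measures of Liu and Wang [13].

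Fix an integer $m\ge1$. The *critical horizon* $\ell_m(T)$ is defined as follows.

- For $T<\infty$, there is a unique probability measure with $m+1$ atoms $-T<t_1<\dots<t_m$ which gives the same integrals as $\tilde\mu$ to $t^je^{\gamma_0t}$, $0\le j\le2m-1$ (see Lemma 1). We set $\ell_m(T):=t_m$.
- For $T=\infty$, $\ell_m(\infty)$ is the largest zero of the orthogonal polynomial of degree $m$ for the measure $e^{\gamma_0t}d\tilde\mu(t)$.

By Lemma 2, $\ell_m(T)\ge\ell_m(\infty)$ and $\ell_m(T)\to\ell_m(\infty)$ as $T\to\infty$. For uniform $\mu$,
$$\ell_m(\infty)=\frac{x_m}{1-\gamma_0},\qquad x_1=1,\quad x_2=2+\sqrt2,\quad x_3\approx6.29,$$
where $x_m$ is the largest zero of the Laguerre polynomial of degree $m$.

Now let $T<\infty$ and $I:=[-T,\ell_m(T)]$. Denote by $\mathcal E_m$ the set of functions $c_0+\sum_{i=1}^mc_ie^{\gamma_it}$ with real coefficients and real exponents $\gamma_i\le\gamma_0$. For a bounded function $f$ on $I$, let
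$$H(f):=\sup\Big\{\int P\,d\tilde\mu\ \Big|\ P\in\mathcal E_m,\ P\le f\text{ on }I\Big\}.$$
With $\tau:=\gamma_0^{-1}\ln M(\gamma_0)$, we define, for $\beta\in[1-e^{-T},1)$,
$$\varrho^*_\beta(Q):=\min\{H(q_\beta),\,q_\beta(\tau)\}.\tag{3}$$

Finally, let $\mathcal W_m$ be the set of quantile functions
$$Q(u)=\sum_{i=1}^mc_i(1-u)^{-\gamma_i},\qquad c_i>0,\quad0<\gamma_i\le\gamma_0.\tag{4}$$
They describe sums of $m$ comonotone Pareto losses.

**Proposition 1** *Formula (3) defines a family of finite risk measures, with window $I$, on the set of all quantile functions with a finite left endpoint. For all $Q\in\mathcal W_m$,*
$$\varrho^*_\beta(Q)=\mathrm{DR}_\beta(Q)=\overline\varrho_\beta(Q).$$

**Comments on the construction**

1) The formula for $H$ is the usual smallest monotone extension of a functional. The point to be proved is that it is an extension, i.e., that $H(P)=\int P\,d\tilde\mu$ on $\mathcal E_m$. This is where the critical horizon enters.

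2) The term $q_\beta(\tau)$ is the Value-at-Risk to which $\overline\varrho_\beta$ is equivalent when $\gamma_Q>\gamma_0$.

3) For uniform $\mu$, $m=1$ and $T=0$, the moment equations give $\ell_1(0)=\ell(\gamma_0)$, where $\ell(\gamma)$ is the positive solution of
$$\frac{\gamma\ell}{1-e^{-\gamma\ell}}=\frac1{1-\gamma}.\tag{5}$$
The corresponding atom has mass $w(\gamma)=\gamma/[(1-\gamma)(e^{\gamma\ell(\gamma)}-1)]$. In this case, $H$ may be replaced in (3) by
$$f\mapsto\sup_{0<\gamma\le\gamma_0}\big\{(1-w(\gamma))f(0)+w(\gamma)f(\ell(\gamma))\big\}.$$
Indeed, this functional is monotone, translation-invariant and homogeneous. By Lemma 1, it depends only on the restriction of $f$ to $I$ and maps $e^{\gamma t}$ to $M(\gamma)$ for $0<\gamma\le\gamma_0$. No other property of $H$ is used when $m=1$.

## 3 Asymptotic properties and lower bounds

Rates of convergence are measured on the distributions having an expansion of the type considered by Hall and Welsh [10]: as $u\to1$,
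$$Q(u)=\sum_{i=1}^mc_i(1-u)^{-\gamma_i}+O\big((1-u)^{-\gamma'}\big),\tag{6}$$
where $c_1>0$, $0<\gamma_1<\gamma_0$ and $\gamma_1>\dots>\gamma_m>\gamma'$. The other coefficients and exponents may have either sign. A family $(\varrho_\beta)$ is *accurate at order $m$* if, for every $Q\in\mathcal Q^{(HT)}$ satisfying (6),
$$\varrho_\beta(Q)=\mathrm{DR}_\beta(Q)+O\big((1-\beta)^{-\gamma'}\big).$$

**Proposition 2** *For all $T<\infty$, the family $(\varrho^*_\beta)$ is accurate at order $m$. Moreover, $\varrho^*_\beta(Q)/Q(\beta)\to\Psi(\gamma_Q)$ for all $Q\in\mathcal Q^{(HT)}$.*

Our main result is that no family of risk measures achieves this accuracy with a shorter horizon.

**Proposition 3** *Let $T\in[0,\infty]$ and let $(\varrho_\beta)$ be any family of risk measures with window $[-T,L]$, where $L<\ell_m(T)$. There exists $Q$ of the form (4), with $\gamma_0>\gamma_1>\dots>\gamma_m>0$, such that*
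$$\limsup_{\beta\to1}\ (1-\beta)^{\gamma_m}\ln^2(1-\beta)\,\big|\varrho_\beta(Q)-\mathrm{DR}_\beta(Q)\big|=\infty.$$
*If $L<\ell_1(T)$, there exists $\gamma\in(0,\gamma_0)$ such that $\varrho_\beta(Q)/\mathrm{DR}_\beta(Q)$ does not converge to 1 for $Q(u)=(1-u)^{-\gamma}$.*

For $T<\infty$, accuracy at order $m$ is thus possible **if and only if** $L\ge\ell_m(T)$. For $T=\infty$, it is possible when $L>\ell_m(\infty)$, by using (3) with a large finite $T$, and impossible when $L<\ell_m(\infty)$. With $m=1$, the same statements hold for the limit (2).

Two consequences concern Gardes' measure with uniform $\mu$. First, it has no finite horizon, since it is exact on every $\mathcal W_m$ and $x_m\to\infty$. Second, $\mu$ cannot be removed from its defining class without losing (2) when $\kappa<(1-\gamma_0)e^{\gamma_0\ell_1(0)}$.

The next result is simpler and involves no window. It shows that the capital required by (2) for the heaviest tails cannot be reduced.

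**Proposition 4** *Let $(\varrho_\beta)$ be any family of risk measures such that $\varrho_\beta(Q_0)\sim\mathrm{DR}_\beta(Q_0)$ for $Q_0(u)=(1-u)^{-\gamma_0}$. For all $Q\in\mathcal Q^{(HT)}$ with $\gamma_Q>\gamma_0$,*
$$\liminf_{\beta\to1}\varrho_\beta(Q)/Q(\beta)\ge\Psi(\gamma_Q).$$

## 4 Estimation

Let $X_1,\dots,X_n$ be independent with quantile function $Q$. Let $\widehat Q_n(u):=X_{\lceil nu\rceil:n}$, with $\widehat Q_n(0):=X_{1:n}$, and let $k:=n(1-\beta)$. Thanks to its finite horizon, (3) can be estimated by its empirical version $\varrho^*_\beta(\widehat Q_n)$.

**Proposition 5** *Let $T<\infty$, $\beta=\beta_n\to1$ and $k\to\infty$. For all $Q\in\mathcal Q^{(HT)}$, $\varrho^*_\beta(\widehat Q_n)/\varrho^*_\beta(Q)\xrightarrow{\mathbb P}1$. If (6) holds, then*
$$\frac{\varrho^*_\beta(\widehat Q_n)}{\mathrm{DR}_\beta(Q)}=1+O_{\mathbb P}\big(k^{-1/2}+(1-\beta)^{\gamma_1-\gamma'}\big).$$

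No finite variance is required. However, the constant in this rate grows quickly with $\gamma_0$, and we now show that this is unavoidable.

An estimator is *monotone* if it is nondecreasing in each observation, so that a larger claim never reduces the capital. The empirical version of any risk measure is monotone. Take $\mu$ uniform, and let $\mathcal R^\uparrow$ be the infimum of the numbers $\eta>0$ for which some monotone estimator $\widehat\varrho$ satisfies
$$\sup_{Q\in\mathcal W_m}\mathbb P_Q\Big(\Big|\frac{\widehat\varrho}{\mathrm{TVaR}_\beta(Q)}-1\Big|>\eta\Big)\le\frac14.$$
Let $\mathcal R$ be the same quantity for arbitrary estimators. By Proposition 1, the target is also equal to $\overline\varrho_\beta(Q)$. No window or invariance is imposed on the estimators.

**Proposition 6** *Let $\mu$ be uniform. There exist $c,C>0$, depending only on $m$, with the following properties. Let $n\ge1$, $\beta\in(0,1)$, $\gamma_0\in[1/2,1)$ and*
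$$N:=k\exp\big(-x_m/(1-\gamma_0)\big).$$

*i) One has*
$$c\min\{N^{-1/2},(1-\gamma_0)^{2m}\}\le\mathcal R^\uparrow\le CN^{-1/2}.$$
*When $N\ge C$, the upper bound is achieved by $\varrho^*_\beta(\widehat Q_n)$ with $T=0$.*

*ii) If $(1-\gamma_0)\ln k\le x_m-\sigma$ for some $\sigma\in(0,1]$, then $\mathcal R^\uparrow\ge c\,\sigma^{2m}$.*

*iii) One has $\mathcal R\le C(1-\gamma_0)^{-2m}k^{-1/2}$.*

Thus $\mathcal R^\uparrow$ is of exact order $N^{-1/2}$ once $N\ge(1-\gamma_0)^{-4m}$. The result also says how fast $\gamma_0$ may approach 1. If $\gamma_0\to1$ and $(1-\gamma_0)\ln k\to\lambda$, then $\mathcal R^\uparrow\to0$ when $\lambda>x_m$, whereas $\mathcal R^\uparrow$ stays bounded away from 0 when $\lambda<x_m$.

By iii), $\mathcal R\to0$ for every $\lambda>0$, so this transition is caused by monotonicity. The estimator of [8], which relies on the Hill estimator, is not monotone and is not subject to these lower bounds.

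## 5 Numerical values

For the Tail-Value-at-Risk, the table gives the critical fraction of the tail above level $\beta$ which a risk measure may ignore. The second column is the fraction lying above the Value-at-Risk $q_\beta(\tau)$.

| $\gamma_0$ | $e^{-\tau}$ | $e^{-\ell_1(\infty)}$ | $e^{-\ell_1(0)}$ | $e^{-\ell_2(\infty)}$ |
|---|---|---|---|---|
| 0.5 | 0.25 | 0.135 | 0.041 | $1.1\times10^{-3}$ |
| 0.75 | 0.157 | 0.018 | 0.0054 | $1.2\times10^{-6}$ |
| 0.9 | 0.077 | $4.5\times10^{-5}$ | $1.5\times10^{-5}$ | $1.5\times10^{-15}$ |

At the value $\gamma_0=1/2$ chosen in [8], tail-equivalence needs only a moderate horizon. At $\gamma_0=0.9$ the situation is very different. With about 640 claims a year, as in the fire insurance data of [8], the expected annual number of claims beyond the critical level is below 0.03, whatever $\beta$.

## Conclusion

Gardes' limit is the smallest possible above $\gamma_0$, and it can be attained by a risk measure which ignores the top of the distribution. The horizon needed for accuracy at order $m$ is the largest node of a quadrature formula. For the Tail-Value-at-Risk of comonotone Pareto portfolios, the same node gives the cost of monotone estimation. We have not decided the boundary case $L=\ell_m(\infty)$ for $T=\infty$, and the bounds of Proposition 6 i) need not match when $N<(1-\gamma_0)^{-4m}$.

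## 6 Proofs

Three elementary facts are used repeatedly.

First, if $(\varrho_\beta)$ has window $[-T,L]$ and $Q_1,Q_2\in\mathcal Q^{(HT)}$, then
$$\varrho_\beta(Q_1)-\varrho_\beta(Q_2)\le\sup\big(q_{1,\beta}-q_{2,\beta}\big),\tag{7}$$
the supremum being taken over the window. Indeed, if $d$ is this supremum, then $Q_1\vee(Q_2+d)$ belongs to $\mathcal Q^{(HT)}$, dominates $Q_1$ and agrees with $Q_2+d$ on the window.

Second, for $Q\in\mathcal Q^{(HT)}$ and every finite $A$,
$$\sup_{\ln(1-\beta)\le t\le A}\big|q_\beta(t)/Q(\beta)-e^{\gamma_Qt}\big|\to0.\tag{8}$$
This follows from pointwise convergence, the monotonicity of $q_\beta$ and the fact that $Q(0)/Q(\beta)\to0$.

Third, let $\gamma>\gamma_0$, $p:=\gamma/\gamma_0$ and $M_0:=M(\gamma_0)$. The supporting line used to prove Jensen's inequality gives, for all real $t$,
$$e^{\gamma t}\ge P_\gamma(t):=M_0^p+pM_0^{p-1}(e^{\gamma_0t}-M_0),\qquad\int P_\gamma\,d\tilde\mu=M_0^p=e^{\gamma\tau}=\Psi(\gamma).\tag{9}$$

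### 6.1 Preliminary results

Let $\Gamma$ be a list of $|\Gamma|$ real numbers, repetitions being allowed. Let $\pi_\Gamma(z):=\prod_{\gamma\in\Gamma}(z-\gamma)$. Let $V_\Gamma$ be the span of the functions $t^je^{\gamma t}$, where $\gamma\in\Gamma$ and $j$ is smaller than the multiplicity of $\gamma$. By Rolle's theorem, a nonzero element of $V_\Gamma$ has at most $|\Gamma|-1$ real zeros, counted with multiplicity.

The first lemma belongs to the classical theory of such spaces. We give the arguments needed on the half-line.

**Lemma 1** *Let $T<\infty$ and let $\Gamma$ be a list of $2m+1$ numbers smaller than $\gamma^*$.*

*i) There is a unique measure $\nu_\Gamma=\sum_{j=0}^mw_j\delta_{t_j}$, with $w_j>0$ and $-T=t_0<\dots<t_m$, which gives the same integrals as $\tilde\mu$ on $V_\Gamma$.*

*ii) Let $M_\Gamma(z):=\int e^{zt}d\nu_\Gamma(t)$. Then $M-M_\Gamma=\psi_\Gamma\pi_\Gamma$ on $(-\infty,\gamma^*)$, where $\psi_\Gamma$ is continuous and positive.*

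*iii) The largest atom $t_m$ is nondecreasing in each element of $\Gamma$.*

**Proof** − i) Choose $A$ with $\tilde\mu([0,A])>0$. By Richter's theorem [14], the integrals of finitely many integrable functions against a finite measure are reproduced by a finitely supported positive measure on the same set. Applying it on $(A,\infty)$, we replace $\tilde\mu$ by a measure with compact and infinite support, without changing the integrals on $V_\Gamma$.

We now use the existence of the lower principal representation [11, Chapter II, Sections 2 and 3]. It concerns a space of dimension $2m+1$ of continuous functions on a compact interval, whose nonzero elements have at most $2m$ zeros. It states that, on such a space, a finite positive measure with infinite support is represented by positive masses at the left endpoint and at $m$ interior points. This gives $\nu_\Gamma$.

The difference of the Laplace transforms of two such measures is a combination of at most $2m+1$ exponentials with $2m+1$ zeros. It therefore vanishes, which proves uniqueness.

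ii) The analytic function $M-M_\Gamma$ vanishes on $\Gamma$, with multiplicities, so $\psi_\Gamma$ is continuous. Suppose that $\psi_\Gamma(z)=0$. Then $\nu_\Gamma$ and $\tilde\mu$ agree on $V_{(\Gamma,z)}$, which has dimension $2m+2$. This space contains a nonzero function with a zero at $t_0$ and double zeros at $t_1,\dots,t_m$. Having no further zero, this function has constant sign on $[-T,\infty)$. Its integral is zero for $\nu_\Gamma$ but not for $\tilde\mu$, a contradiction.

As $z\to-\infty$, one has $e^{zT}(M(z)-M_\Gamma(z))\to-w_0<0$ and $\pi_\Gamma(z)<0$. Hence $\psi_\Gamma>0$.

iii) Let $\Gamma=(\Lambda,\gamma)$ and $\Gamma'=(\Lambda,\tilde\gamma)$ with $\gamma<\tilde\gamma<\gamma^*$. Set $G:=M_{\Gamma'}-M_\Gamma$. By ii), for $z<\gamma^*$,
$$G(z)/\pi_\Lambda(z)=\psi_\Gamma(z)(z-\gamma)-\psi_{\Gamma'}(z)(z-\tilde\gamma),$$
which is positive at $\tilde\gamma$. Since $G$ is a combination of at most $2m+1$ exponentials, the $2m$ elements of $\Lambda$ account for all its real zeros. Thus $G/\pi_\Lambda>0$ on $\mathbb R$, and $M_{\Gamma'}(z)>M_\Gamma(z)$ for large $z$. The claim follows by letting $z\to\infty$. ■

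Note that $\ell_m(T)$ is the largest atom of $\nu_{\Gamma_0}$, where $\Gamma_0:=(0,\gamma_0,\dots,\gamma_0)$. Let $p_m$ be the monic orthogonal polynomial of degree $m$ for $e^{\gamma_0t}d\tilde\mu(t)$, and let $r(t):=p_m(t)/(t-\ell_m(\infty))$. By orthogonality, for every real $L$,
$$\int(t-L)r(t)^2e^{\gamma_0t}d\tilde\mu(t)=(\ell_m(\infty)-L)\int r(t)^2e^{\gamma_0t}d\tilde\mu(t).\tag{10}$$

**Lemma 2** *One has $\ell_m(T)\ge\ell_m(\infty)$, and $\ell_m(T)\to\ell_m(\infty)$ as $T\to\infty$. If $\mu$ is uniform, then $\ell_m(0)\le x_m/(1-\gamma_0)+4mx_m$.*

**Proof** − For $L=\ell_m(T)$, the integrand on the left of (10) belongs to $V_{\Gamma_0}$ and is nonpositive at every atom of $\nu_{\Gamma_0}$. This gives the first claim.

For $i\le2m-1$, the moment of order $i$ of $\sum_{j\ge1}w_je^{\gamma_0t_j}\delta_{t_j}$ is
$$\int t^ie^{\gamma_0t}d\tilde\mu(t)-w_0(-T)^ie^{-\gamma_0T}.$$
The last term tends to 0 because $w_0\le1$. The polynomial $\prod_{j\ge1}(t-t_j)$ is orthogonal to $1,\dots,t^{m-1}$ for this discrete measure. Its coefficients therefore solve a linear system which converges to the nonsingular system defining $p_m$. Its largest zero thus converges to $\ell_m(\infty)$.

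Finally, let $\mu$ be uniform and $T=0$. Write $a:=1-\gamma_0$, $y:=a\ell_m(0)$ and $R(x):=\prod_{j=1}^{m-1}(x-at_j)$. Integrating $(at-y)R(at)^2e^{\gamma_0t}$ against $\tilde\mu$ and $\nu_{\Gamma_0}$ yields
$$\int_0^\infty(x-y)R(x)^2e^{-x}dx=-aw_0\,yR(0)^2.$$
Let $J:=\int_0^\infty R(x)^2e^{-x}dx$. By the Gauss–Laguerre formula, the left side is at most $(x_m-y)J$. Since the orthonormal Laguerre polynomials equal 1 at 0, one has $R(0)^2\le mJ$. Hence $y(1-ma)\le x_m$.

For $a\le1/(2m)$, this gives $\ell_m(0)\le x_m/a+2mx_m$. For larger $a$, Lemma 1 iii) bounds $\ell_m(0)$ by its value at $a=1/(2m)$, which is at most $4mx_m$. ■

The next lemma provides the perturbation used in Proposition 3.

**Lemma 3** *Let $T\in[0,\infty]$ and $0\le L<\ell_m(T)$. There exists $\delta\in(0,\gamma_0)$ such that, whenever $\gamma_0-\delta<\gamma_m<\dots<\gamma_1<\gamma_0$, some function $D(t)=\sum_{i=1}^m(b_i+d_it)e^{\gamma_it}$ satisfies*
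$$\int D\,d\tilde\mu>\sup_{-T\le t\le L}D(t).\tag{11}$$

**Proof** − We first find a solution of (11) of the form $p(t)e^{\gamma_0t}$, with $p$ a polynomial of degree at most $2m-1$. For $T=\infty$, take the integrand on the left of (10).

For $T<\infty$, let $t_0,\dots,t_m$ be the atoms of $\nu_{\Gamma_0}$, and pick $L'\in(L\vee t_{m-1},t_m)$. There is a nonzero $D_0\in V_{\Gamma_0}$ with zeros at $t_0$ and $L'$ and double zeros at $t_1,\dots,t_{m-1}$. It has no further zero. After a change of sign if necessary, $D_0\le0$ on $[-T,L']$ and $\int D_0\,d\tilde\mu=w_mD_0(t_m)>0$. Removing the constant term of $D_0$ preserves (11).

Consider now the divided difference of $z\mapsto e^{zt}$ at the first $j+1$ elements of $(\gamma_1,\gamma_1,\dots,\gamma_m,\gamma_m)$, where $j\le 2m-1$. It has the form required for $D$. It also equals $t^je^{\zeta t}/j!$ for some $\zeta=\zeta(t)\in[\gamma_0-\delta,\gamma_0]$. As $\delta\to0$, it therefore converges to $t^je^{\gamma_0t}/j!$, uniformly on $(-\infty,L]$ and in $L^1(\tilde\mu)$. The strict inequality (11) persists for small $\delta$. ■

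The last lemma is a standard ratio bound. Write $X_i=Q(1-U_i)$, with $U_i$ independent and uniform. Then $\widehat Q_n(1-v)=Q(1-U_n^*(v))$, where $U_n^*(v):=U_{\lfloor nv\rfloor+1:n}$.

**Lemma 4** *Let $v_0\in(0,1)$ and $\eta\in(0,1/4]$. With probability at least $1-2/(nv_0\eta^2)$, one has $|U_n^*(v)/v-1|\le2\eta$ for all $v\in[v_0,1)$.*

**Proof** − Let $G_n$ be the empirical distribution function of the $U_i$. The process $G_n(v)/v$ is a reverse martingale (see Shorack and Wellner [15, Section 3.6]). By Doob's inequality, $|G_n(v)/v-1|\le\eta$ on $[v_0/2,1]$ with at least the stated probability. On this event, for $v\ge v_0$, one has $G_n((1-2\eta)v)<v$. One also has $G_n((1+2\eta)v)>v$ whenever $(1+2\eta)v\le1$. The result follows. ■

### 6.2 Proofs of main results

**Proof of Proposition 1** − Let $P,P'\in\mathcal E_m$ with $P'\le P$ on $I$. Then $P-P'\in V_\Gamma$ for a list $\Gamma$ made of 0 and of $2m$ numbers not exceeding $\gamma_0$. By Lemma 1 iii), $\nu_\Gamma$ is supported in $I$. Hence
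$$\int(P-P')\,d\tilde\mu=\int(P-P')\,d\nu_\Gamma\ge0.$$
This proves that
$$H(P)=\int P\,d\tilde\mu\quad\text{for all }P\in\mathcal E_m.\tag{12}$$

By its definition, $H$ is monotone, translation-invariant and homogeneous. Applying (12) to constants gives $\inf_If\le H(f)\le\sup_If$. Thus $H$ is finite and 1-Lipschitz for the supremum norm on $I$. Moreover, $\tau>0$ and $e^{\gamma_0\tau}=\int e^{\gamma_0t}d\nu_{\Gamma_0}(t)$, so $\tau\in I$. The first claim follows.

By Jensen's inequality, $M(\gamma)\le e^{\gamma\tau}$ for $0<\gamma\le\gamma_0$, and the inequality is strict when $\gamma<\gamma_0$. For $Q\in\mathcal W_m$, it follows that $H(q_\beta)=\mathrm{DR}_\beta(Q)\le q_\beta(\tau)$. Finally, by (1) and the positivity of the $c_i$, the infimum defining $\overline\varrho_\beta(Q)$ is attained at $\mu$. ■

**Proof of Proposition 2** − By (8) and the Lipschitz property,
$$\varrho^*_\beta(Q)/Q(\beta)\to\min\{H(e^{\gamma_Q\,\cdot}),e^{\gamma_Q\tau}\}.$$
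If $\gamma_Q\le\gamma_0$, this minimum is $M(\gamma_Q)$ by (12). If $\gamma_Q>\gamma_0$, it is $e^{\gamma_Q\tau}$ by (9). In both cases it equals $\Psi(\gamma_Q)$.

Under (6), $M(\gamma_1)<e^{\gamma_1\tau}$, so $\varrho^*_\beta(Q)=H(q_\beta)$ for $\beta$ close to 1. Furthermore, for $t\ge-T$, $q_\beta(t)$ differs from an element of $\mathcal E_m$ by at most a constant times $(1-\beta)^{-\gamma'}e^{\gamma't}$. The function $e^{\gamma't}$ is bounded on $I$ and $\tilde\mu$-integrable. Accuracy at order $m$ now follows from (12) and the Lipschitz property. ■

**Proof of Proposition 3** − Take $\delta$ from Lemma 3. Let $\Theta$ be the open set of parameters $\theta=(c_i,\gamma_i)_{i\le m}$ with $c_i>0$ and $\gamma_0-\delta<\gamma_m<\dots<\gamma_1<\gamma_0$. Write $Q_\theta$ for (4), and set
$$s:=-\ln(1-\beta),\qquad E_s(\theta):=\varrho_\beta(Q_\theta)-\mathrm{DR}_\beta(Q_\theta).$$
By (7), $E_s$ is continuous on $\Theta$.

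Fix $\theta\in\Theta$. Take $D$ from Lemma 3, and let $2\omega>0$ be the difference between the two sides of (11). For $S>0$, define $A_i:=c_ie^{\gamma_is}$ and $\eta_i:=S/A_i$, and define $\tilde\theta$ by
$$\tilde\gamma_i:=\gamma_i+\eta_id_i,\qquad\tilde c_i:=c_i\exp\big(\eta_i(b_i-sd_i)\big).$$
Then
$$q_{\tilde\theta,\beta}(t)-q_{\theta,\beta}(t)=\sum_{i=1}^mA_ie^{\gamma_it}\big(e^{\eta_i(b_i+d_it)}-1\big)=S\big(D(t)+O(\max_i\eta_i)\big).$$
Since $0<\gamma_i<\gamma^*$, the last estimate holds uniformly on $(-\infty,L]$ and in $L^1(\tilde\mu)$, with a constant independent of $s$. By (7) and (11), there is therefore $\eta_*>0$, independent of $s$, such that
$$E_s(\theta)-E_s(\tilde\theta)\ge\omega S\qquad\text{whenever }\max_i\eta_i\le\eta_*.\tag{13}$$

For large integers $j$, consider the closed subset of $\Theta$
$$F_j:=\{\theta\mid|E_s(\theta)|\le je^{\gamma_ms}s^{-2}\text{ for all }s\ge j\}.$$
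Suppose that $\theta$ is an interior point of $F_j$, and take $S=e^{\gamma_ms}s^{-3/2}$. Then $\max_i\eta_i=O(s^{-3/2})$. Hence $\tilde\theta\to\theta$ and $e^{\tilde\gamma_ms}\sim e^{\gamma_ms}$ as $s\to\infty$. For large $s$, both parameters lie in $F_j$, so the left side of (13) is $O(Ss^{-1/2})$. This is a contradiction.

Every $F_j$ thus has empty interior. By Baire's theorem, some $\theta\in\Theta$ belongs to none of them, which is the first claim.

For the second claim, let $m=1$ and take $S=\eta A_1$. Here $\eta\in(0,\eta_*]$ is fixed and small enough that $\tilde\gamma_1\in(0,\gamma_0)$. The index $\tilde\gamma_1$ does not depend on $s$, and $Q_{\tilde\theta}(\beta)=A_1e^{\eta b_1}$. If tail-equivalence held for the Pareto distributions with indices $\gamma_1$ and $\tilde\gamma_1$, homogeneity would make both errors in (13) of order $o(A_1)$. This contradicts (13). ■

**Proof of Proposition 4** − Let $\gamma=\gamma_Q$ and $\eta>0$. By Potter's bounds [9, Proposition B.1.9], for $\beta$ close to 1,
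$$q_\beta(t)/Q(\beta)\ge\tfrac12e^{(\gamma+\gamma_0)t/2}\quad\text{for all }t\ge0.$$
The right side exceeds $P_\gamma(t)$ beyond some fixed $A$. Using (8) and (9) for $t\le A$, we obtain $q_\beta\ge Q(\beta)(P_\gamma-\eta)$ on the whole domain of $q_\beta$, for $\beta$ close to 1.

For $u=1-(1-\beta)e^{-t}$, one has $e^{\gamma_0t}=Q_0(u)/Q_0(\beta)$. The axioms of a risk measure then give
$$\frac{\varrho_\beta(Q)}{Q(\beta)}\ge M_0^p-\eta+pM_0^{p-1}\Big(\frac{\varrho_\beta(Q_0)}{Q_0(\beta)}-M_0\Big).$$
The last term tends to 0, and $\eta$ is arbitrary. ■

**Proof of Proposition 5** − Let $\widehat q$ be the function $q_\beta$ associated with $\widehat Q_n$. By Lemma 4, $\widehat q(t)=q_\beta(t+Z_n(t))$ with $\sup_I|Z_n|=O_{\mathbb P}(k^{-1/2})$. Moreover,
$$|\varrho^*_\beta(\widehat Q_n)-\varrho^*_\beta(Q)|\le\sup_I|\widehat q-q_\beta|.$$
By (8), the right side is $o_{\mathbb P}(Q(\beta))$. Under (6), it is $O_{\mathbb P}\big(Q(\beta)k^{-1/2}+(1-\beta)^{-\gamma'}\big)$. Proposition 2 completes the proof. ■

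**Proof of Proposition 6** − Write $a:=1-\gamma_0$. All constants below depend only on $m$. The estimator 0 has relative error 1, so the upper bounds need only be proved when $N$, respectively $k$, exceeds a constant.

*Upper bound in i).* Let $v_0:=(1-\beta)e^{-\ell_m(0)}$. By Lemma 2, $nv_0\ge Ne^{-4mx_m}$. Apply Lemma 4 with $\eta=(8/(nv_0))^{1/2}$. Since the exponents in (4) lie in $(0,1)$, with probability at least $3/4$,
$$(1+2\eta)^{-1}q_\beta\le\widehat q\le(1-2\eta)^{-1}q_\beta\quad\text{on }[0,\ell_m(0)].$$
By monotonicity, homogeneity and Proposition 1, the relative error of $\varrho^*_\beta(\widehat Q_n)$ is then at most $4\eta\le CN^{-1/2}$.

*Lower bounds in i) and ii).* We construct two portfolios such that the one with the larger Tail-Value-at-Risk has the smaller quantiles almost up to the critical horizon.

**Step 1: the two portfolios.** Fix $\sigma\in(0,1]$ and $h\in(0,1/(4m)]$. Let $\xi_1,\dots,\xi_{2m-2}$ be the $m-1$ smallest zeros of the Laguerre polynomial of degree $m$, each listed twice. Let $\xi_{2m-1}:=x_m-\sigma\ge0$. Write
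$$\prod_{i=1}^{2m-1}(e^{-h\xi_i}-z)=B_1(z)-B_0(z),$$
where $B_1$ contains the even powers of $z$ and $B_0$ the odd ones. Each polynomial has $m$ nonzero coefficients, all lying between two positive constants. For $j=0,1$, set
$$q_j(t):=e^{\gamma_0t}B_j(e^{-hat}).$$
The exponents lie in $[1/4,\gamma_0]$, so $q_j$ is the function $q_\beta$ of some $Q_j\in\mathcal W_m$. We have
$$q_1(t)-q_0(t)=e^{\gamma_0t}\Delta(at),\qquad\Delta(x):=\prod_{i=1}^{2m-1}(e^{-h\xi_i}-e^{-hx}).$$
With $L:=(x_m-\sigma)/a$, it follows that $q_1\le q_0$ on $(-\infty,L]$ and $q_1\ge q_0$ on $[L,\infty)$.

**Step 2: separation of the targets.** For $x\ge0$, each factor of $\Delta$ is at most $h|x-\xi_i|$ in absolute value. It also equals $h(x-\xi_i)+O(h^2(1+x)^2)$. Let
$$J:=\int_0^\infty\prod_{i\le2m-2}(x-\xi_i)\,e^{-x}dx>0.$$
By orthogonality of the Laguerre polynomial,
$$\int_0^\infty\Delta(x)e^{-x}dx=h^{2m-1}(\sigma J+O(h)).$$
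Also, $\vartheta_j:=\mathrm{TVaR}_\beta(Q_j)=a^{-1}\int_0^\infty B_j(e^{-hx})e^{-x}dx\le C/a$. Hence there are $c_1\in(0,1/(4m)]$ and $c_2\in(0,1]$ such that
$$\vartheta_1/\vartheta_0\ge1+c_2\sigma h^{2m-1}\qquad\text{whenever }h\le c_1\sigma.\tag{14}$$

**Step 3: a divergence bound.** Let $K$ be the Kullback–Leibler divergence of the law with quantile function $Q_0\vee Q_1$ with respect to the law with quantile function $Q_0$.

Put $f_j:=\ln q_j$ and $g:=f_1-f_0$. The derivatives $f_j'$ and $f_j''$ are a weighted mean and a weighted variance of the exponents. Thus $1/4\le f_j'\le1$ and $0\le f_j''\le1$. For $x\ge0$,
$$|\Delta(x)|+|\Delta'(x)|\le Ch^{2m-1}(1+x)^{2m-1},\qquad B_0(e^{-hx})\ge ce^{-hx},$$
and the logarithmic derivative of $x\mapsto B_0(e^{-hx})$ is bounded.

For $t\ge L$, one has $g(t)=\ln\big(1+\Delta(at)/B_0(e^{-hat})\big)$, with $\Delta(at)\ge0$ and $at\le x_m+(t-L)/2$. Since $g(L)=0$, these estimates give
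$$g(t)+|g'(t)|\le Cah^{2m-1}e^{(t-L)/4},\qquad t\ge L.\tag{15}$$

Define $\phi$ by $f_0(t+\phi(t))=f_0(t)\vee f_1(t)$. Then $\phi=0$ on $(-\infty,L]$. On $(L,\infty)$,
$$0\le\phi\le4g,\qquad1+\phi'(t)=\frac{f_1'(t)}{f_0'(t+\phi(t))}\ge\frac14,\qquad|\phi'|\le4(|g'|+\phi).$$
Let $Y$ have density $(1-\beta)e^{-t}$ on $[\ln(1-\beta),\infty)$. The two laws are those of $q_0(Y+\phi(Y))$ and $q_0(Y)$. A change of variables gives
$$K=\mathbb E\big[\phi(Y)-\ln(1+\phi'(Y))\big].$$
Integration by parts gives $\mathbb E\phi(Y)=\mathbb E\phi'(Y)$. Since $y-\ln(1+y)\le Cy^2$ for $y\ge-3/4$, (15) leads to
$$nK\le Cn\,\mathbb E[\phi'(Y)^2]\le C'ke^{-L}a^2h^{4m-2}.\tag{16}$$

**Step 4: the two-point argument.** Choose $h$ by
$$h^{2m-1}=c_3\min\big\{\sigma^{2m-1},\ a^{-1}(ke^{-L})^{-1/2}\big\}.$$
For $c_3$ small enough, (14) applies and (16) gives $nK<1/2$. Let $\eta:=c_2\sigma h^{2m-1}/3$. Then $\eta<1/3$, and $(1-\eta)\vartheta_1>(1+\eta)\vartheta_0$.

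Suppose that a monotone estimator $\widehat\varrho$ has relative error at most $\eta$, with probability at least $3/4$, under both $Q_0$ and $Q_1$. The event $\{\widehat\varrho\ge(1-\eta)\vartheta_1\}$ has probability at most $1/4$ under $Q_0$ and at least $3/4$ under $Q_1$. By monotonicity, its probability is also at least $3/4$ under $Q_0\vee Q_1$.

However, by Pinsker's inequality (see Tsybakov [16, Lemma 2.5]), its probabilities under $Q_0$ and $Q_0\vee Q_1$ differ by at most $(nK/2)^{1/2}<1/2$. This contradiction shows that
$$\mathcal R^\uparrow\ge c\,\sigma\min\big\{\sigma^{2m-1},\ a^{-1}(ke^{-L})^{-1/2}\big\}.$$
For $\sigma=a$, one has $ke^{-L}=eN$, which gives the lower bound in i). Under the assumption of ii), $ke^{-L}\le1$, which gives ii).

*Proof of iii).* Measure the distance between two quantile functions by the supremum over $[0,2m]$ of the absolute log-ratio of their functions $q_\beta$. Fix a dense sequence in $\mathcal W_m$. Let $\check Q$ be its first element whose distance to $\widehat Q_n$ is within $k^{-1/2}$ of the infimum. By Lemma 4 and the triangle inequality, with probability at least $3/4$,
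$$|\check q_\beta-q_\beta|\le Ck^{-1/2}q_\beta\quad\text{on }[0,2m].$$

The function $f(t):=(\check q_\beta(t)-q_\beta(t))e^{-t}$ is a combination of $z_1^t,\dots,z_{2m}^t$, with $0<z_i\le e^{-a}$. Write $\prod_i(z-z_i)=\sum_j\alpha_jz^j$. Then $\sum_j\alpha_jf(t+j)=0$ and $\sum_j|\alpha_j|\le4^m$. Integrating over $t\ge0$ gives
$$\prod_{i=1}^{2m}(1-z_i)\int_0^\infty f=\sum_{j=0}^{2m}\alpha_j\int_0^jf.$$
Consequently,
$$|\mathrm{TVaR}_\beta(\check Q)-\mathrm{TVaR}_\beta(Q)|\le\frac{4^m}{(1-e^{-a})^{2m}}\int_0^{2m}|f|\le Ca^{-2m}k^{-1/2}\,\mathrm{TVaR}_\beta(Q).\qquad■$$
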